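\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\ii}{\mathrm{i}}

\title{Marginal growth rates of pairs, finite sets and compact sets of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The marginal instability rate sequence of a compact set of matrices with joint spectral radius $1$ records the largest norm of a product of each length. Varney and Morris asked how the class of these sequences, taken up to bounded factors, depends on the cardinality of the set. We prove that the sequence of every finite set is comparable to that of a pair of larger matrices, with no regularity hypothesis. In contrast, we construct a compact set of $30\times30$ matrices whose sequence is not comparable to that of any finite set in any dimension, even to within a factor $n^\varepsilon$ for a certain $\varepsilon>0$. The obstruction is a new constraint on finite sets: if the growth is $O(n^\beta)$ for some $\beta<1$, then along a subsequence of integers $N$ the first $N$ terms are non-decreasing up to a factor $N^{o(1)}$. We show that this conclusion fails for compact sets for every $\beta>0$, and for pairs for every $\beta>1$.
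\end{abstract}
\maketitle

\section{Introduction and overview}

Let $\A$ be a nonempty compact set of real $d\times d$ matrices and put
\[a_n:=\max_{A_1,\ldots,A_n\in\A}\|A_n\cdots A_1\|.\]
The limit $\varrho(\A):=\lim_{n\to\infty}a_n^{1/n}$ is the \emph{joint spectral radius} of $\A$, for which \cite{Ju09} is a general reference. When $\varrho(\A)=1$ we follow Varney and Morris \cite{VaMo22} in calling $(a_n)$ the \emph{marginal instability rate sequence} of $\A$. It measures the worst-case growth of a linear switching system on the boundary between exponential stability and exponential instability.

For a single matrix $a_n$ is comparable to an integer power of $n$. Guglielmi and Zennaro \cite{GuZe01} showed that infinite compact sets can produce any exponent in $(0,1)$, and subsequent research has found more and more of this flexibility in finite sets. Protasov and Jungers \cite{PrJu15} obtained the exponent $\frac13$ along a subsequence from a pair of matrices, and Varney and Morris obtained it at all lengths. Morris \cite{Mo22} found pairs for which $\log a_n/\log n$ has no limit. Recently Colbrook and Stepaniants \cite[Theorem 3.1]{CoSt26} realised every exponent in $[0,\infty)$ by a pair, answering \cite[Question 2]{VaMo22}. These results might suggest that, if the dimension is unrestricted, two matrices can do anything which a compact set can do.

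The role of cardinality was investigated in \cite[\S4]{VaMo22}, where it is asked whether the sequence of every finite set is comparable to that of a pair. Adapting a construction of Jungers and Blondel \cite{JuBl08}, Varney and Morris proved this for sequences which are \emph{weakly increasing} and \emph{weakly upper regularly varying} (both terms are defined below). Some such hypothesis is needed in their argument because encoding a large alphabet in binary changes the time scale. They asked in \cite[Question 1]{VaMo22} whether the two hypotheses always hold.

In this article we show that pairs have the same marginal growth rates as finite sets, and that compact sets have strictly more. After collecting preliminary material in \S\ref{se:prelim}, we prove in \S\ref{se:pairs} that the sequence of any set of $m$ matrices is comparable to that of a pair (Theorem \ref{th:pairs}). For fixed $d$ the pair has dimension at most $m^{1/2+o(1)}$, where the conditional construction of \cite{VaMo22} has dimension $md$.

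The remaining sections concern the quantity
\begin{equation}\label{eq:Delta}\Delta_N(a):=\max_{1\leq n\leq m\leq N}\frac{a_n}{a_m},\end{equation}
which is the largest factor by which the sequence falls during its first $N$ terms. In \S\ref{se:finite} we prove that if $\A$ is \emph{finite} and $a_n=O(n^\beta)$ for some $\beta<1$, then
\[\liminf_{N\to\infty}\frac{\log\Delta_N(a)}{\log N}=0\]
(Theorem \ref{th:finite}). Finiteness enters through Morris's quantitative form of the Berger--Wang formula \cite{Mo10}. In \S\ref{se:examples} we construct, for each $\beta>0$, a \emph{compact} set of $30\times30$ matrices for which $a_n=O(n^\beta)$ and this limit inferior is positive (Theorem \ref{th:compact}). When $\beta<1$ no finite set, in any dimension, can have a comparable sequence (Corollary \ref{co:main}). The same example shows that both parts of \cite[Question 1]{VaMo22} have a negative answer for compact sets, even when the growth is bounded by an arbitrarily small power of $n$. A second example shows that in Theorem \ref{th:finite} no exponent $\beta>1$ can be allowed (Theorem \ref{th:sharp}).

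\section{Preliminaries}\label{se:prelim}

\subsection{Definitions and notation}

We use Euclidean norms and the associated operator norms. We write $\A_n$ for the set of products of $n$ elements of $\A$, with $\A_0:=\{I\}$ and $a_0:=1$. When $\varrho(\A)=1$ we have $1\leq a_{n+m}\leq a_na_m$ for all $n,m\geq0$. The notation $a_n\lesssim b_n$ means that $a_n\leq Cb_n$ with $C$ independent of $n$. Two sequences are \emph{comparable}, written $a_n\simeq b_n$, if $a_n\lesssim b_n\lesssim a_n$. The letters $C$ and $c$ denote positive constants which may change from line to line.

As in \cite{VaMo22}, a positive sequence $(a_n)$ is \emph{weakly increasing} if the sequence $\Delta_N(a)$ defined in \eqref{eq:Delta} is bounded, and \emph{weakly upper regularly varying} if $\sup_n a_{kn}/a_n<\infty$ for each integer $k\geq1$.

We will construct sets of matrices indirectly, from functions of words. If $\Sigma$ is a nonempty compact metrisable space then $\Sigma^*$ denotes the set of finite words over $\Sigma$, and $|w|$ the length of a word $w$. For a matrix-valued function $\mu$ on $\Sigma$ and a word $w=s_1\cdots s_n$ we write $\mu(w):=\mu(s_n)\cdots\mu(s_1)$.

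\begin{definition}
A function $f\colon\Sigma^*\to\R^p$ is \emph{recognisable in dimension $D$} if there are a continuous map $\mu\colon\Sigma\to M_D(\R)$, a vector $v\in\R^D$ and a linear map $\pi\colon\R^D\to\R^p$ such that $f(w)=\pi\mu(w)v$ for all $w\in\Sigma^*$. The \emph{growth function} of $f$ is $F(n):=\max_{|w|=n}\|f(w)\|$.
\end{definition}

Linear combinations and products of real-valued recognisable functions are recognisable, by taking direct sums and Kronecker products. The function $w\mapsto|w|$ is recognisable by means of a Jordan block.

\subsection{Two results from the literature}

We use the following two theorems. In the second, $\rho$ denotes the ordinary spectral radius.

\begin{proposition}[{\cite[Theorem 4]{VaMo22}}]\label{pr:step}
If $\A\subset M_d(\R)$ is compact and nonempty and $\varrho(\A)=1$, then $a_n\lesssim a_{n+1}$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 1.2]{Mo10}}]\label{pr:morris}
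If $\A\subset M_d(\C)$ is finite and nonempty then for every $r\in\N$
\[\varrho(\A)-\max_{1\leq\ell\leq Q}\max_{P\in\A_\ell}\rho(P)^{1/\ell}=O(Q^{-r})\qquad\text{as }Q\to\infty.\]
\end{proposition}

\subsection{Auxiliary lemmas}

The matrices $\mu(w)$ may grow much faster than the function $f$ which they compute. The excess is removed by Sch\"utzenberger's minimisation of linear representations \cite{Sc61,BeRe11}, which we need in the following form.

\begin{lemma}\label{le:min}
Let $f\colon\Sigma^*\to\R^p$ be recognisable in dimension $D$ and not identically zero, and let $F$ be its growth function. Then there is a continuous map $\nu\colon\Sigma\to M_D(\R)$ such that
\[F(n)\lesssim\max_{|w|=n}\|\nu(w)\|\lesssim\max_{0\leq j\leq2D}F(n+j).\]
\end{lemma}
\begin{proof}
Let $V$ be the span of the vectors $\mu(u)v$ for $u\in\Sigma^*$, and let $W$ be the subspace of $V$ annihilated by all of the maps $\pi\mu(u)$. Both spaces are invariant under every $\mu(s)$, and $W\neq V$. In both definitions it suffices to use words with $|u|\leq D$, since the subspaces defined by the words of length at most $k$ form a monotone chain which is constant as soon as two consecutive terms agree. Consequently
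\[Z\mapsto\max_{|u|,|u'|\leq D}\|\pi\mu(u')Z\mu(u)v\|\]
is a well-defined norm on the endomorphisms of $V/W$. Let $\nu(s)$ be the endomorphism induced by $\mu(s)$. The norm of $\nu(w)$ is then $\max_{|u|,|u'|\leq D}\|f(uwu')\|$, and the inequalities follow by equivalence of norms. Finally choose a basis of $V/W$ and add zero rows and columns to reach dimension $D$.
\end{proof}

The next observation is the mechanism behind the example of \cite{GuZe01}, and appears in the proof of \cite[Lemma 3.3]{CoSt26}.

\begin{lemma}\label{le:average}
Let $z_0=0$ and $z_t=(1-\ell_t)z_{t-1}+\ell_tv_t$ for $1\leq t\leq n$, where $\ell_t\in[0,1]$ and $v_t\in\R^2$. Then $z_n=\sum_t\tau_tv_t$ with $0\leq\tau_t\leq\ell_t$ and $\sum_t\tau_t=1-\prod_t(1-\ell_t)$.
\end{lemma}
\begin{proof}
Take $\tau_t:=\ell_t\prod_{u>t}(1-\ell_u)$. The sum of these numbers telescopes.
\end{proof}

Our last lemma is an operator inequality of Markov type.

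\begin{lemma}\label{le:markov}
Let $X$ be a linear operator on a complex normed space of dimension at most $d$, and let $k\in\N$. If every eigenvalue $\mu$ of $X$ satisfies $|\mu-1|\leq1/(8k)$, then
\[\|X-I\|\leq\frac{C_d}{k}\max_{0\leq j<d}\|X^{jk}\|,\]
where $C_d$ depends only on $d$.
\end{lemma}
\begin{proof}
Let $g(z):=z^{1/k}-1$ on the disc $|z-1|<1$, using the principal branch. On the circle $|z-1|=\frac12$ we have $|g|\leq2^{1/k}-1\leq1/k$. If $|z-1|<1/(7k)$ then $|z^k-1|\leq e^{1/7}-1<\frac14$ and $g(z^k)=z-1$, so $X-I=g(X^k)$. Let $\nu_1,\ldots,\nu_p$ be the eigenvalues of $X^k$ with algebraic multiplicity. Newton's interpolation formula and the Cayley--Hamilton theorem give
\[g(X^k)=\sum_{j=0}^{p-1}\left(\frac1{2\pi\ii}\oint_{|z-1|=\frac12}\frac{g(z)\,dz}{(z-\nu_1)\cdots(z-\nu_{j+1})}\right)\prod_{l=1}^j(X^k-\nu_lI).\]
The $j^{\text{th}}$ coefficient has modulus at most $4^{j+1}/k$, and expanding the products gives the result.
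\end{proof}

\section{From finite sets to pairs}\label{se:pairs}

There are too few binary words of length $n$ to describe every product of $n$ matrices from a large set. However, we will see that up to a constant factor $a_{qL}$ is attained by a product of $q$ blocks of length $L$ among which only $d^2$ are distinct. If $q$ is large enough then these $d^2$ blocks can be described by $qL$ binary digits, so that no change of time scale is needed.

\begin{theorem}\label{th:pairs}
Let $m\geq2$, and let $\A\subset M_d(\R)$ have at most $m$ elements and satisfy $\varrho(\A)=1$. Then there is a pair $\B\subset M_D(\R)$ with $\varrho(\B)=1$ such that the marginal instability rate sequences of $\A$ and $\B$ are comparable. One may take $D\leq C_d\sqrt m(\log m)^{d^4}$, where $C_d$ depends only on $d$.
\end{theorem}
\begin{proof}
Put $s:=d^2$, $h:=\lceil\log_4m\rceil$ and $q:=2hs$. We first claim that for every $L\geq0$
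\begin{equation}\label{eq:auerbach}s^{-q}a_{qL}\leq\max_{Y_1,\ldots,Y_s\in\A_L}\ \max_{1\leq i_1,\ldots,i_q\leq s}\|Y_{i_1}\cdots Y_{i_q}\|\leq a_{qL}.\end{equation}
The second inequality is trivial. For the first we use the argument of Auerbach's lemma. Among the bases of the linear span of $\A_L$ which consist of elements of $\A_L$, choose one of maximal volume. List it as $Y_1,\ldots,Y_s$, with repetitions if necessary. By Cramer's rule every element of $\A_L$ has the form $\sum_ic_iY_i$ with all $|c_i|\leq1$. An element of $\A_{qL}$ is a product of $q$ such sums, and expanding it proves \eqref{eq:auerbach}.

We next construct a recognisable function on $\{0,1\}^*$ which computes the products in \eqref{eq:auerbach}. List the elements of $\A$, allowing repetitions, as $A_{u,v}$ with $u,v\in\{0,1\}^h$. Let $V$ be the dual of the space of real polynomials of degree at most $q$ on $M_d(\R)^s$, and let $\delta_Y\in V$ denote evaluation at $Y=(Y_1,\ldots,Y_s)$. The substitution which replaces $Y_i$ by $A_{u,v}Y_i$ and fixes the other coordinates is linear. It therefore induces a linear map $T_{i,u,v}\colon V\to V$ which carries each $\delta_Y$ to evaluation at the substituted tuple.

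Form the direct sum of copies $V^-_{i,u}$ and $V^+_{i,v}$ of $V$, where $1\leq i\leq s$ and $u,v$ are binary words with $0\leq|u|<h$ and $1\leq|v|\leq h$. We interpret $V^+_{i,\emptyset}$ as $V^-_{i+1,\emptyset}$, taking $i$ modulo $s$. For $b\in\{0,1\}$ define an endomorphism $\mu(b)$ of the direct sum by the following rules.
\begin{enumerate}[(i)]
\item If $|u|<h-1$ then $V^-_{i,u}$ is mapped identically onto $V^-_{i,ub}$.
\item If $|u|=h-1$ then $\xi\in V^-_{i,u}$ is mapped to $(T_{i,ub,v}\xi)_{|v|=h}\in\bigoplus_{|v|=h}V^+_{i,v}$.
\item If $v=bv'$ then $V^+_{i,v}$ is mapped identically onto $V^+_{i,v'}$. If $v$ does not begin with $b$ then $V^+_{i,v}$ is annihilated.
\end{enumerate}
For $|u|=|v|=h$ the map $\mu(uv)$ thus takes $\xi\in V^-_{i,\emptyset}$ to $T_{i,u,v}\xi\in V^-_{i+1,\emptyset}$. Take $\delta_{(I,\ldots,I)}\in V^-_{1,\emptyset}$ as the initial vector. Its images under the words of length $qL$ are precisely the vectors $\delta_Y\in V^-_{1,\emptyset}$ with $Y\in(\A_L)^s$, and its images under words of any other length have no component in $V^-_{1,\emptyset}$. Define $f$ by evaluating the $V^-_{1,\emptyset}$ component on all entries of all of the products $Y_{i_1}\cdots Y_{i_q}$. By \eqref{eq:auerbach} its growth function satisfies $F(qL)\simeq a_{qL}$, and $F(n)=0$ when $q\nmid n$.

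Apply Lemma \ref{le:min}, and put $\B:=\{\nu(0),\nu(1)\}$ and $b_n:=\max_{B\in\B_n}\|B\|$. (If the two matrices coincide, replace one by its negative.) Submultiplicativity gives $b_n\lesssim\max_{0\leq j\leq2D}a_{n+j}\lesssim a_n$. Conversely, if $n':=q\lceil n/q\rceil$ then Proposition \ref{pr:step} and submultiplicativity give
\[a_n\lesssim a_{n'}\lesssim F(n')\lesssim b_{n'}\lesssim b_n.\]
Hence $b_n\simeq a_n$, and in particular $\varrho(\B)=1$. We used at most $3s2^h\leq6d^2\sqrt m$ copies of $V$, and $\dim V\leq(q+1)^{d^4}$, which gives the bound on $D$.
\end{proof}

\section{A regularity property of finite sets}\label{se:finite}

To compare $a_n$ with $a_m$ for $m>n$ we would like to lengthen a product without changing its value. For a finite set, Proposition \ref{pr:morris} supplies short products which have an eigenvalue extremely close to the unit circle. When the growth is sublinear these products can have almost no Jordan part at that eigenvalue, and their powers can then be used as padding.

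\begin{theorem}\label{th:finite}
Let $\A\subset M_d(\R)$ be finite with $\varrho(\A)=1$, and suppose that its marginal instability rate sequence satisfies $a_n\lesssim n^\beta$ for some $\beta\in[0,1)$. Then
\[\liminf_{N\to\infty}\frac{\log\Delta_N(a)}{\log N}=0.\]
\end{theorem}
\begin{proof}
Fix an integer $K\geq1$. We will find arbitrarily large integers $T$ such that
\begin{equation}\label{eq:goal}a_n\leq CT^{d^2+1}a_m\qquad\text{whenever }1\leq n\leq m\leq T^K,\end{equation}
where throughout the proof constants depend only on $\A$, $\beta$ and $K$. This bounds the limit inferior by $(d^2+1)/K$ and hence proves the theorem.

Let $[p,q;\Gamma]$ denote the set of complex linear combinations of elements of $\bigcup_{p\leq k\leq q}\A_k$ in which the moduli of the coefficients sum to at most $\Gamma$. The product of an element of $[p,q;\Gamma]$ with an element of $[p',q';\Gamma']$ belongs to $[p+p',q+q';\Gamma\Gamma']$. Since $a_{p+k}\leq a_pa_k\leq C(1+k)a_p$, we have
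\begin{equation}\label{eq:type}\|Z\|\leq C\Gamma(1+q)a_p\qquad\text{for all }Z\in[p,p+q;\Gamma].\end{equation}

After a unitary change of basis of $\C^d$ the elements of $\A$ are block upper triangular, with $s\leq d$ diagonal blocks each of which is irreducible over $\C$. Write $\pi_i(Z)$ for the $i^{\text{th}}$ diagonal block of $Z$. Each set $\pi_i(\A)$ has joint spectral radius at most $1$, and we call $i$ \emph{critical} if equality holds. There is $\theta\in(0,1)$ such that $\|\pi_i(A)\|\leq C\theta^k$ for all $k$, all $A\in\A_k$ and all non-critical $i$. Put $S:=d(K+d+1)$, choose an integer $R$ with
\begin{equation}\label{eq:R}R(1-\beta)\geq S+2K+d+3,\end{equation}
and put $r:=R^{d^2+1}+1$.

\emph{Step 1: the choice of $T$.} Let $Q$ be a large integer. For each critical $i$, Proposition \ref{pr:morris} applied to $\pi_i(\A)$ with exponent $r+1$ yields an integer $1\leq\ell_i\leq Q$, a product $P_i\in\A_{\ell_i}$ and an eigenvalue $\lambda_i$ of $\pi_i(P_i)$ such that $|\lambda_i|\geq(1-Q^{-r})^Q$. Put $X_i:=\lambda_i^{-1}P_i$. For $0\leq k\leq Q^{r-1}$ we have $|\lambda_i|^{-k}\leq4$. Since $\rho(P_i)\leq1$, it follows in particular that $\rho(X_i)\leq4$.

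As $\mu$ ranges over the eigenvalues of all of the $X_i$, the number $|\mu-1|$ takes at most $d^2$ values. One of the $d^2+1$ disjoint intervals $(Q^{-R^{j+1}},Q^{-R^j}]$, where $0\leq j\leq d^2$, therefore contains none of these values. For such a $j$ put $T:=Q^{R^j}$. Every eigenvalue $\mu$ of every $X_i$ is now either \emph{near}, meaning that $|\mu-1|\leq T^{-R}$, or \emph{far}, meaning that $|\mu-1|>T^{-1}$. Since $Q\leq T$ and $T^R\leq Q^{r-1}$, we have
\begin{equation}\label{eq:powers}X_i^k\in[k\ell_i,k\ell_i;4],\qquad\|X_i^k\|\leq CT(1+k)^\beta\qquad(0\leq k\leq T^R).\end{equation}

\emph{Step 2: padding matrices.} For critical $i$ define
\[Y_i:=\prod_{\mu\text{ far}}\frac{X_i-\mu I}{1-\mu}\in[0,dT;(8T)^d],\]
where the far eigenvalues of $X_i$ are taken with algebraic multiplicity. By \eqref{eq:type} we have $\|Y_i\|\leq CT^{d+1}$. The image of $Y_i$ lies in the sum $W_i$ of the generalised eigenspaces of $X_i$ belonging to near eigenvalues. Lemma \ref{le:markov}, applied on $W_i$ with $k=\lfloor T^R/(8d)\rfloor$, together with \eqref{eq:powers} gives
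\[\|(X_i-I)|_{W_i}\|\leq CT^{1-R(1-\beta)}.\]
Hence for every integer $0\leq t\leq T^K$, using \eqref{eq:powers} and \eqref{eq:R},
\begin{equation}\label{eq:fixed}\|X_i^tY_i-Y_i\|\leq\sum_{k=0}^{t-1}\|X_i^k\|\cdot\|(X_i-I)Y_i\|\leq CT^{2K+d+3-R(1-\beta)}\leq CT^{-S}.\end{equation}

By Burnside's theorem the unital complex algebra generated by $\pi_i(\A)$ is a full matrix algebra. We may therefore fix, independently of $Q$, matrices $B^{(i)}_{uv}\in[0,C;C]$ such that $\pi_i(B^{(i)}_{uv})$ is the $(u,v)$ matrix unit. The matrix $\pi_i(X_i)$ has eigenvalue $1$, hence so does $\pi_i(Y_i)$. Some entry $y$ of $\pi_i(Y_i)$, in position $(p,q)$ say, thus satisfies $|y|\geq1/d$. Define
\[E_i(t):=y^{-1}\sum_uB^{(i)}_{up}X_i^tY_iB^{(i)}_{qu}.\]
Then $\pi_i(E_i(0))=I$, and for $0\leq t\leq T^K$ we obtain from \eqref{eq:powers} and \eqref{eq:fixed}
\begin{equation}\label{eq:E}E_i(t)\in[t\ell_i,t\ell_i+CT;CT^d],\qquad\|E_i(t)-E_i(0)\|\leq CT^{-S}.\end{equation}

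\emph{Step 3: lengthening a product.} If $n<T$ then \eqref{eq:goal} holds because $a_n\leq CT$ and $a_m\geq1$. Suppose that $T\leq n\leq m\leq T^K$ and let $A\in\A_n$. Divide this product into consecutive subproducts, $A=A_1\cdots A_s$, each of length at least $\lfloor n/s\rfloor$. Put $Z_i:=(I-E_i(0))A_i$ if $i$ is critical and $Z_i:=A_i$ otherwise. By \eqref{eq:type} all of the matrices $A_i$ and $Z_i$ have norm at most $CT^{K+d+1}$. By telescoping,
\begin{equation}\label{eq:telescope}A=Z_1\cdots Z_s+\sum_{i\text{ critical}}Z_1\cdots Z_{i-1}E_i(0)A_i\cdots A_s.\end{equation}

Let $Z_i'$ be obtained from $Z_i$ by setting its $i^{\text{th}}$ diagonal block to zero. Then $Z_i'$ maps the $i^{\text{th}}$ space of the invariant flag into the preceding one, so $Z_1'\cdots Z_s'=0$. We have $Z_i'=Z_i$ for critical $i$, and $\|Z_i'-Z_i\|\leq C\theta^{T/d}$ for all other $i$. The first term in \eqref{eq:telescope} consequently has norm at most $C\theta^{T/d}T^S\leq C$.

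In the $i^{\text{th}}$ summand replace $E_i(0)$ by $E_i(t_i)$, where $t_i:=\lceil(m-n)/\ell_i\rceil\leq T^K$. The norms of the other $s$ factors have product at most $CT^S$, so by \eqref{eq:E} the summand changes by at most $C$ in norm. Since $m\leq n+t_i\ell_i\leq m+T$, the new summand belongs to $[m,m+CT;CT^{d^2}]$, and by \eqref{eq:type} its norm is at most $CT^{d^2+1}a_m$. We conclude that $\|A\|\leq C+CT^{d^2+1}a_m$, which proves \eqref{eq:goal}. Since $T\geq Q$ and $Q$ may be arbitrarily large, the proof is complete.
\end{proof}

\section{Two examples}\label{se:examples}

We now show that neither finiteness nor the growth hypothesis can be omitted from Theorem \ref{th:finite}. Our main construction is the following.

\begin{theorem}\label{th:compact}
For every $\beta>0$ there exist $\delta>0$ and a compact set $\A\subset M_{30}(\R)$ with $\varrho(\A)=1$ whose marginal instability rate sequence satisfies
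\[a_n\lesssim n^\beta,\qquad\Delta_N(a)\gtrsim N^\delta,\qquad\sup_{n\geq1}\frac{a_{2n}}{a_n}=\infty.\]
In particular $(a_n)$ is neither weakly increasing nor weakly upper regularly varying.
\end{theorem}

Together with Theorem \ref{th:finite} this separates compact sets from finite sets.

\begin{corollary}\label{co:main}
Let $\beta\in(0,1)$ and let $(a_n)$ be as in Theorem \ref{th:compact}. There exists $\varepsilon>0$ such that no finite set of real matrices, of any dimension, has a marginal instability rate sequence $(b_n)$ satisfying $n^{-\varepsilon}a_n\lesssim b_n\lesssim n^\varepsilon a_n$.
\end{corollary}
\begin{proof}
Choose $0<\varepsilon<\min\{\delta/2,1-\beta\}$. Such a sequence would satisfy $b_n\lesssim n^{\beta+\varepsilon}$ and $\Delta_N(b)\gtrsim N^{\delta-2\varepsilon}$, contrary to Theorem \ref{th:finite}.
\end{proof}

The second example shows that the threshold $1$ in Theorem \ref{th:finite} cannot be raised.

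\begin{theorem}\label{th:sharp}
For every $\beta>1$ there exist $\delta>0$ and a pair of real matrices with joint spectral radius $1$ whose marginal instability rate sequence satisfies $a_n\lesssim n^\beta$ and $\Delta_N(a)\gtrsim N^\delta$.
\end{theorem}

Both constructions depend on an integer $K\geq6$, through the numbers
\[L_j:=2^{K^j},\qquad\vartheta_j:=\sum_{i=1}^j\frac1{L_i},\qquad\vartheta:=\sum_{i=1}^\infty\frac1{L_i},\qquad\eta_j:=\vartheta-\vartheta_j\qquad(j\geq0).\]
Thus $L_{j+1}=L_j^K$ and $1\leq\eta_jL_{j+1}\leq\frac32$. Constants in this section may depend on $K$, but never on $j$ or on the word being considered.

The heart of Theorem \ref{th:compact} is the next proposition. It provides a recognisable function $y$ of very slow growth which nevertheless measures, on each of a sequence of scales, the length of \emph{every} word whose weight $x$ is not small.

\begin{proposition}\label{pr:clock}
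Let $J\geq26$ be an integer, let $K:=6J$, and put $N_j:=L_j^{K-11}$. There exist numbers $\sigma_j\simeq L_j^{11}$ and real-valued functions $x,y$ of words over the $2$-adic integers $\Z_2$ such that $(x,y)$ is recognisable in dimension $10$, and such that for every $j\geq1$ and every word $w$ of length $n\geq1$:
\begin{enumerate}[(i)]
\item $0\leq x(w)\leq1$, and $x(w)\geq\frac12$ if the letters of $w$ are $0,1,\ldots,n-1$ in that order;
\item if $n\leq L_{j+1}^J$ then $|y(w)|\leq CL_j^{30}$;
\item if $n\leq3N_j$ then $|y(w)-(n/N_j)\sigma_jx(w)|\leq CL_j^{10}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the weight $x$.} We use cosine factors, in the spirit of \cite{PrJu15}, to penalise departures from the orbits of the map $s\mapsto s+1$. For $s=\sum_{i\geq0}\epsilon_i2^i\in\Z_2$ with $\epsilon_i\in\{0,1\}$ put $\psi(s):=\sum_{i\geq0}\epsilon_i4^{-i-1}\in[0,\frac13]$. Let $u(s)\in\R^2$ be the unit vector with argument $\psi(s)$, and put $R(s):=u(s+1)u(s)^\top$. For $w=s_1\cdots s_n$ define
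\[x(w):=e_1^\top R(w)e_1=\cos\psi(s_1)\cos\psi(s_n+1)\prod_{t=1}^{n-1}\cos\bigl(\psi(s_{t+1})-\psi(s_t+1)\bigr).\]
Property (i) is immediate. Cut $w$ at each position where $s_{t+1}\not\equiv s_t+1\pmod{L_j}$, call the resulting pieces \emph{$j$-runs}, and let $k_j(w)\geq1$ be their number. If $s\not\equiv s'\pmod{L_j}$ then $|\psi(s)-\psi(s')|\geq\frac23L_j^{-2}$, as one sees from the first digit at which $s$ and $s'$ differ. Since $\cos t\leq e^{-t^2/2}$ for $|t|\leq\frac13$, we obtain $x(w)\leq\exp(-\frac29(k_j(w)-1)L_j^{-4})$, and hence
\begin{equation}\label{eq:runs}x(w)k_j(w)^2\leq CL_j^8.\end{equation}

\emph{Step 2: a limit of coboundaries.} We apply the method of successive conjugations of Anosov and Katok \cite{AnKa70} in the group of complex matrices
\[U=\begin{pmatrix}1&p&r\\0&\zeta&q\\0&0&1\end{pmatrix},\qquad|\zeta|=1.\]
Put $\langle U\rangle:=\max\{|p|,|q|,|r|^{1/2}\}$. The corresponding entries of a product $UU'$ are $p'+p\zeta'$, $\zeta q'+q$ and $r+r'+pq'$, from which
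\begin{equation}\label{eq:gauge}\langle UU'\rangle\leq\langle U\rangle+\langle U'\rangle,\qquad\|U\|\leq C(1+\langle U\rangle^2).\end{equation}
Let $Z(r)$ be the element with $p=q=0$ and $\zeta=1$. It is central, and multiplying by it adds $r$ to the upper right entry. Write $\mathbf e(t):=\exp(2\pi\ii t)$ and $\Lambda:=\operatorname{diag}(1,\mathbf e(\vartheta),1)$. For $j\geq1$ and $s\in\Z_2$ define
\[h_j(s):=L_j^{11}\mathbf e(\vartheta_js),\qquad H_j(s):=\begin{pmatrix}1&\overline{h_j(s)}&\frac12L_j^{22}\\0&1&h_j(s)\\0&0&1\end{pmatrix}.\]
These are well-defined functions of $s$ modulo $L_j$, because $L_j\vartheta_j$ is an integer. The inverse of $H_j(s)$ is obtained by changing the sign of $h_j(s)$. Direct multiplication gives, with $\xi:=1-\mathbf e(n\eta_j)$,
\begin{equation}\label{eq:conj}H_j(s+n)\Lambda^nH_j(s)^{-1}=\begin{pmatrix}1&-\overline{h_j(s)}\,\xi&L_j^{22}\xi\\0&\mathbf e(n\vartheta)&h_j(s+n)\xi\\0&0&1\end{pmatrix}.\end{equation}
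Now put $G_0(s):=I$, $G_j(s):=H_1(s)\cdots H_j(s)$ and
\[\Phi_j(s):=G_j(s+1)\Lambda G_j(s)^{-1}.\]
By \eqref{eq:gauge}, for every $j\geq1$,
\begin{equation}\label{eq:G}\langle G_j(s)^{\pm1}\rangle\leq2L_j^{11},\qquad\langle G_{j-1}(s)^{\pm1}\rangle\leq2L_{j-1}^{11}\leq2L_j.\end{equation}
We have
\[\Phi_j(s)-\Phi_{j-1}(s)=G_{j-1}(s+1)\left(H_j(s+1)\Lambda H_j(s)^{-1}-\Lambda\right)G_{j-1}(s)^{-1},\]
and by \eqref{eq:gauge}--\eqref{eq:G} this has norm at most $CL_j^4L_j^{22}\eta_j\leq CL_j^{26-K}\leq CL_j^{-5J}$. The functions $\Phi_j$ therefore converge uniformly to a continuous function $\Phi$ with values in the same group, and $\|\Phi(s)-\Phi_j(s)\|\leq CL_{j+1}^{-5J}$. All of these functions are uniformly bounded, so by \eqref{eq:gauge} any product of at most $n$ of their values has norm at most $Cn^2$. Exchanging one factor at a time, we find that
\begin{equation}\label{eq:approx}\|\Phi(w)-\Phi_j(w)\|\leq Cn^5L_{j+1}^{-5J}\leq C\qquad\text{if }|w|=n\leq L_{j+1}^J.\end{equation}
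Define
\[y(w):=-x(w)\operatorname{Im}\Phi(w)_{13}.\]
The matrices $\Phi(s)$ preserve the five-dimensional real vector space $\C\times\C\times\R$, and the last coordinate of $\Phi(w)e_3$ is $1$. Both $x(w)$ and $y(w)$ are thus linear functions of the real tensor product $R(w)e_1\otimes\Phi(w)e_3$, so $(x,y)$ is recognisable in dimension $10$.

\emph{Step 3: the estimates.} The matrix $G_j(s)$ depends only on $s$ modulo $L_j$. Hence if $w'$ is a $j$-run of length $l$ with first letter $s$, then
\[\Phi_j(w')=G_j(s+l)\Lambda^lG_j(s)^{-1}.\]
By \eqref{eq:gauge} and \eqref{eq:G} it follows that $\langle\Phi_j(w)\rangle\leq4L_j^{11}k_j(w)$. Combined with \eqref{eq:approx} and \eqref{eq:runs}, this gives $|y(w)|\leq Cx(w)L_j^{22}k_j(w)^2\leq CL_j^{30}$ for $n\leq L_{j+1}^J$, which is (ii).

To prove (iii) put $\omega_j:=2\pi L_j^{22}\eta_j$ and $\sigma_j:=N_j\omega_j\simeq L_j^{11}$. For real $t$ we have $|1-e^{\ii t}|\leq|t|$ and $|1-e^{\ii t}+\ii t|\leq t^2/2$. Formula \eqref{eq:conj} therefore shows that
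\[\left\langle Z(\ii l\omega_j)H_j(s+l)\Lambda^lH_j(s)^{-1}\right\rangle\leq2\pi L_j^{11}\eta_jl\leq3\pi l/N_j.\]
Since $Z(\ii l\omega_j)$ is central, \eqref{eq:G} yields $\langle Z(\ii l\omega_j)\Phi_j(w')\rangle\leq4L_j+3\pi l/N_j$. Multiplying over all of the $j$-runs of a word $w$ of length $n\leq3N_j$, we obtain
\[\langle Z(\ii n\omega_j)\Phi_j(w)\rangle\leq4L_jk_j(w)+9\pi.\]
Since $3N_j\leq L_{j+1}^J$, we deduce using \eqref{eq:approx} that $|\Phi(w)_{13}+\ii n\omega_j|\leq CL_j^2k_j(w)^2$. Taking imaginary parts, multiplying by $x(w)$ and applying \eqref{eq:runs} proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:compact}]
Choose an integer $J\geq\max\{26,32/\beta\}$ and adopt the notation of Proposition \ref{pr:clock}. The combination $\sigma_jx-y$ nearly vanishes on all words of length $N_j$. We will arrange that this combination dominates at lengths of order $N_j$.

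Let $\mathcal I:=\N\cup\{\infty\}$ be the one-point compactification of $\N$. To each $i\in\N$ associate the affine map
\[z\mapsto\left(1-N_i^{-1}\right)z+N_i^{-1}L_i^2(\sigma_i,1)\]
of $\R^2$, and to $\infty$ associate the identity. This assignment is continuous since $N_i^{-1}L_i^2\sigma_i\leq CL_i^{24-K}\to0$. For a word $w$ over $\Sigma:=\Z_2\times\mathcal I$, let $x(w)$ and $y(w)$ be computed from the first components of its letters. Let $(z_1(w),z_2(w))$ be the image of $0$ under the successive affine maps associated to the second components. Define
\[f(w):=z_1(w)x(w)-z_2(w)y(w).\]
The function $(z_1,z_2)$ is recognisable in dimension $3$, so $f$ is recognisable in dimension $30$. Let $F$ be its growth function. If $|w|=n$ then by Lemma \ref{le:average}, grouping together equal letters of $\mathcal I$,
\begin{equation}\label{eq:f}f(w)=\sum_{i=1}^\infty\tau_iL_i^2\bigl(\sigma_ix(w)-y(w)\bigr),\qquad0\leq\tau_i\leq\frac n{N_i},\quad\sum_{i=1}^\infty\tau_i\leq1.\end{equation}

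Suppose that $j\geq1$ and $n\leq L_{j+1}^J$. By Proposition \ref{pr:clock}(ii), for $i>j$ we have $|\sigma_ix(w)-y(w)|\leq CL_i^{11}$. The terms of \eqref{eq:f} with $i>j$ therefore contribute at most
\[Cn\sum_{i>j}L_i^{24-K}\leq CL_{j+1}^{J+24-K}\leq C,\]
and the remaining terms contribute at most $CL_j^{32}$. Applying this in the ranges $L_j^J<n\leq L_{j+1}^J$ gives $F(n)\lesssim n^{32/J}\leq n^\beta$.

If moreover $n\leq3N_j$ then $|y(w)|\leq CL_j^{11}$ by Proposition \ref{pr:clock}(iii). Since $L_i^2\leq L_j$ for $i<j$, the terms with $i<j$ contribute at most $CL_j^{12}$. Using (iii) once more in the term $i=j$, we obtain
\[f(w)=\tau_jL_j^2\sigma_j\left(1-\frac n{N_j}\right)x(w)+O(L_j^{12}).\]
In particular $F(n)\leq CL_j^{12}$ for $N_j\leq n\leq N_j+60$. On the other hand, let $n$ equal $N_j/2$ or $2N_j$ and take $w=(0,j)(1,j)\cdots(n-1,j)$. Then $x(w)\geq\frac12$ and $\tau_j=1-(1-N_j^{-1})^n\geq1-e^{-1/2}$, so $F(n)\geq cL_j^{13}$ for all large $j$.

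Let $\A:=\nu(\Sigma)\subset M_{30}(\R)$ be the compact set given by Lemma \ref{le:min}, and put $a_n:=\max_{A\in\A_n}\|A\|$. We have shown that $a_n\lesssim n^\beta$ and that for all large $j$
\[a_{N_j}\leq CL_j^{12},\qquad a_{N_j/2}\geq cL_j^{13},\qquad a_{2N_j}\geq cL_j^{13}.\]
The sequence $(a_n)$ is unbounded and grows at most polynomially, so $\varrho(\A)=1$. Clearly $a_{2N_j}/a_{N_j}\to\infty$. Finally, if $j$ is large and $N_j\leq N<N_{j+1}$ then $\Delta_N(a)\geq cL_j\geq cN^{1/K^2}$, so we may take $\delta:=1/K^2$.
\end{proof}

When superlinear growth is permitted the length of the word itself can take the place of $y$, and a finite alphabet suffices.

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Choose $K\geq6$ with $1+3/K\leq\beta$, and in this proof put $N_j:=L_j^{2K+2}$. Let the letters $b\in\{0,1\}$ and a third letter $\#$ act on triples $(u,t,z)\in\R\times\R\times\R^2$ by
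\begin{align*}
b&\colon(u,t,z)\mapsto(u-bt/2,\ t/2,\ z),\\
\#&\colon(u,t,z)\mapsto\Bigl(\vartheta,\ 1,\ \bigl(1-(u-t/2)^2\bigr)z+\bigl((t/2)^{K-3},(t/2)^{2K-2}\bigr)\Bigr).
\end{align*}
Let $z(w)=(z_1(w),z_2(w))$ be the last component of the image of $(\vartheta,1,0)$ under the word $w$. Consider the functions $\phi_0+\phi_1z_1+\phi_2z_2$ in which each $\phi_i$ is a polynomial in $(u,t)$ of degree at most $2K$. They form a finite-dimensional space which is preserved by composition with each of the three maps. Passing to the dual space shows that $z$ is recognisable, and hence so is
\[f(w):=z_1(w)^2-|w|z_2(w)^2.\]

Divide $w$ into blocks $b_1\cdots b_{k-1}\#$, followed by a string of digits which does not affect $z$. For such a block let $L:=2^k$ and let $r$ be the number with binary expansion $0.b_1\cdots b_{k-1}1$. The block acts by $z\mapsto(1-\ell)z+\ell v$, where
\[\ell=(\vartheta-r)^2<1,\qquad v=\ell^{-1}(L^{3-K},L^{2-2K}).\]
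If $r=\vartheta_i$ for some $i\geq1$ then $L=L_i$, $\ell=\eta_i^2$ and $v=g_i(\sqrt{N_i},1)$, where $g_i:=\eta_i^{-2}L_i^{2-2K}\simeq L_i^2$. Otherwise choose $i\geq0$ with $L_i\leq L<L_{i+1}$. The numbers $r$ and $\vartheta_i$ are then distinct multiples of $1/L$, and $\eta_i\leq3/(4L)$, so $\ell\geq(4L)^{-2}$ and $\|v\|\leq32$. For $|w|=n$, Lemma \ref{le:average} now gives
\begin{equation}\label{eq:z}z(w)=\sum_{i=1}^\infty\tau_ig_i\bigl(\sqrt{N_i},1\bigr)+O(1),\qquad0\leq\tau_i\leq n\eta_i^2,\quad\sum_{i=1}^\infty\tau_i\leq1.\end{equation}
For $1\leq p\leq2K-1$, comparison with geometric series shows that
\[\sum_i\min\{1,nL_i^{-2K}\}L_i^p\leq Cn^{p/(2K)}.\]
Taking $p=K+3$ and $p=2$, we see that the growth function of $f$ satisfies $F(n)\lesssim n^{1+3/K}$.

Suppose that $n\leq2N_j$. The terms of \eqref{eq:z} with $i>j$ contribute at most $CN_jL_{j+1}^{3-K}=CL_j^{5K+2-K^2}\leq C$, and $g_i\leq CL_j$ for $i<j$. Both $z_1(w)/\sqrt{N_j}$ and $z_2(w)$ are thus equal to $\tau_jg_j+O(L_j)$, and
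\[f(w)=(N_j-n)(\tau_jg_j)^2+O(N_jL_j^3).\]
Hence $F(n)\leq CN_jL_j^3$ when $n=N_j+O(1)$. Now repeat $L_j^{2K}$ times the block for which $r=\vartheta_j$. The resulting word has length $K^jL_j^{2K}\leq N_j/2$, and we append zeros until its length is exactly $N_j/2$. For this word $\tau_j\geq1-e^{-1}$, so $F(N_j/2)\geq cN_jL_j^4$ for large $j$.

Lemma \ref{le:min} yields a set of at most three matrices for which $a_n\lesssim n^\beta$ and $a_{N_j/2}\geq cL_ja_{N_j}$, with $a_{N_j/2}\to\infty$. Its joint spectral radius is therefore $1$, and since $N_{j+1}=L_j^{K(2K+2)}$ it satisfies $\Delta_N(a)\gtrsim N^\delta$ with $\delta:=1/(K(2K+2))$. Theorem \ref{th:pairs} replaces this set by a pair with the same properties.
\end{proof}

\section{Conclusions}

Up to comparability, and with the dimension unrestricted, the marginal instability rate sequences of pairs are exactly those of finite sets, and they form a proper subclass of those of compact sets. Theorem \ref{th:sharp} shows that the first of these assertions covers sequences to which the reduction in \cite{VaMo22} does not apply.

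Theorem \ref{th:finite} controls $\Delta_N(a)$ only along a subsequence, because its proof must avoid a bounded number of scales determined by the eigenvalues of the padding products. We do not know whether this restriction is necessary, and we have not settled the endpoint $\beta=1$.

\begin{question}
If $\A$ is finite, $\varrho(\A)=1$ and $a_n\lesssim n^\beta$ for some $\beta<1$, must $(a_n)$ be weakly increasing? Does the conclusion of Theorem \ref{th:finite} hold when $\beta=1$?
\end{question}

The set in Theorem \ref{th:compact} is parametrised by an uncountable space, so one intermediate cardinality remains to be understood.

\begin{question}
Is the marginal instability rate sequence of every countable compact set comparable to that of a pair?
\end{question}

\end{document}
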